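# Tight False-Alarm Control for the Bernoulli GLR Change-Point Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernoulli Generalized Likelihood Ratio (GLR) change-point detector is analyzed with one threshold and run with a much smaller one, $\ln(n^{3/2}/\delta)$, which comes with no guarantee. We ask what its false alarm probability really is. We first give a non-asymptotic bound for every non-decreasing threshold and all bounded samples, which shows that $\ln(200\,n^{3/2}/\delta)$ is valid for every $\delta$. For Bernoulli samples and the threshold $\ln(n^\gamma/\delta)$, we then prove that the false alarm probability is equivalent to $K_\gamma\,\delta\ln(1/\delta)^{3/2-\gamma}$, with an explicit constant, and that $K_{3/2}<1$. Hence the practical threshold is valid for small $\delta$, although it fails for some large $\delta$. Up to an additive constant, it is also the *smallest* valid non-decreasing threshold of the form $\ln(f(n)/\delta)$. Finally, an integral test identifies the thresholds that are crossed only finitely often.

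**Keywords:** Change Point Detection; Generalized Likelihood Ratio; Non-Stationary Bandits.

## 1. Introduction

A common way to handle a piecewise stationary bandit problem is to monitor the rewards of each arm with a change-point detector and to restart when it fires. Besson, Kaufmann, Maillard and Seznec (2022) proposed the Bernoulli GLR test for this purpose. It needs no knowledge of the means before or after the change, and detectors of this kind remain in use (Gerogiannis et al., 2026).

The only design choice in this test is its threshold, to which the detection delay is roughly proportional. Besson et al. prove that the probability of ever raising a false alarm is at most $\delta$ for

$$\beta(n,\delta)=2\,\mathcal T\!\left(\tfrac12\ln(3n^{3/2}/\delta)\right)+6\ln(1+\ln n),\tag{1}$$

where $\mathcal T(x)=x+O(\ln x)$ is the function of Kaufmann and Koolen (2021). On the basis of simulations, they recommend and use

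$$\beta(n,\delta)=\ln(n^{3/2}/\delta).\tag{2}$$

For $n=1000$ and $\delta=0.01$, the first threshold is about $50$ and the second about $15$.

Nothing in the derivation of (2) suggests that it is right. Terms that diverge as $\delta\to0$ have been dropped. The exponent $3/2$ comes from the weights of a union bound, in which any exponent above $1$ would do.

In this paper we show that (2) is nevertheless the right threshold, and that $3/2$ is a critical exponent. The reason is that a first alarm at time $n$ has probability of order $\sqrt{\beta}\,e^{-\beta}$, and that no alarm is possible before a time of order $\ln(1/\delta)$. For the threshold $\ln(n^\gamma/\delta)$, summing over $n$ gives $\delta\ln(1/\delta)^{1/2}\ln(1/\delta)^{1-\gamma}$. The logarithms cancel exactly when $\gamma=3/2$.

Our contributions are: (1) a non-asymptotic false alarm bound for arbitrary non-decreasing thresholds, which replaces all the correction terms of (1) by a constant; (2) the exact asymptotics of the false alarm probability, which establish the validity of (2) for small $\delta$ and its minimality; (3) an integral test for the almost sure growth of the GLR statistic.

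**Outline.** Section 2 defines the test and reviews earlier work. Section 3 states the results. Sections 4 and 5 contain the non-asymptotic and asymptotic analyses, whose lemmas are proved in the appendices.

## 2. Setup and Related Work

For $p\in[0,1]$, let $\bar p=1-p$, $v(p)=p\bar p$, $f_p(1)=p$ and $f_p(0)=\bar p$. We write $H$ for the binary entropy and $\mathrm{kl}$ for the binary relative entropy, both in nats. Given samples $X_1,X_2,\dots$ in $[0,1]$, let $\hat\mu_{i:j}$ be the average of $X_i,\dots,X_j$, and set

$$Z_{s,n}=s\,\mathrm{kl}(\hat\mu_{1:s},\hat\mu_{1:n})+(n-s)\,\mathrm{kl}(\hat\mu_{s+1:n},\hat\mu_{1:n}),\qquad G_n=\max_{1\le s\le n}Z_{s,n},$$

with $Z_{n,n}=0$. The Bernoulli GLR detector with threshold $(\beta_n)$ stops at

$$\hat\tau=\inf\{n: G_n\ge\beta_n\}.$$

Note that $G_n\le nH(\hat\mu_{1:n})\le n\ln2$. We say that the samples have *no change* if $\mathbb E[X_i\mid X_1,\dots,X_{i-1}]=\mu$ for a constant $\mu$ and all $i$. In that case $\mathbb P(\hat\tau<\infty)$ is the false alarm probability.

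### 2.1 Non-Asymptotic Thresholds

The threshold (1) is obtained by bounding $Z_{s,n}$ by the sum of the deviations of the two segments from the true mean. This treats a statistic with one degree of freedom as if it had two. We know of no earlier threshold for this detector that is within a constant of (2).

Other guarantees concern different tests. Maillard (2019) treats the quadratic GLR for sub-Gaussian samples. Chowdhury et al. (2023) treat a regularized GLR in exponential families. Shin, Ramdas and Rinaldo (2021) treat GLR tests against a specified null hypothesis.

### 2.2 Asymptotic Approximations

For Gaussian samples with known initial mean and a constant threshold, the alarm rate $\sqrt\beta e^{-\beta}$ was found by Siegmund and Venkatraman (1995). Kabluchko and Munk (2008) give the corresponding almost sure growth. Chan and Lai (2003) obtain boundary crossing approximations for GLR statistics, and Lai and Xing (2010) study asymptotic optimality when both parameters are unknown. A penalty of $\frac32\ln n$ per change also arises in source coding (Merhav, 1993) and model selection (Zhang and Siegmund, 2007).

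We borrow three classical techniques. The reduction to Bernoulli samples uses convex comparison (Hoeffding, 1963; Bentkus, 2004). The location of the maximum is controlled by the cycle lemma (Dvoretzky and Motzkin, 1947), through a ballot inequality found in Meng (2009). The local analysis conditions on end points, in the manner of Woodroofe (1982) and Siegmund (1985).

## 3. False Alarms of the Bernoulli GLR

### 3.1 A bound for every threshold

**Theorem 1.** *Let $(\beta_n)$ be non-decreasing with $\beta_n\ge1$. If the samples have no change, then*

$$\mathbb P(\hat\tau<\infty)\le 90\sum_{n:\ \beta_n<1+n\ln2}\sqrt{\beta_n}\,e^{-\beta_n}.$$

**Corollary 2.** *Let $\delta\in(0,1)$. If the samples have no change, then $\mathbb P(\hat\tau<\infty)\le\delta$ for the threshold*

$$\beta_n=\ln\frac{200\,n^{3/2}}{\delta},$$

*and also for $\beta_n=\lambda_n+\frac12\ln\lambda_n$, where $\lambda_n=\ln\big(50\,n(1+\ln n)^2/\delta\big)$.*

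### 3.2 The exact false alarm probability

For distinct $p,q\in(0,1)$ and i.i.d. Bernoulli$(p)$ variables $\xi_i$, define

$$M_{p,q}=\inf_{j\ge1}\sum_{i\le j}\ln\frac{f_p(\xi_i)}{f_q(\xi_i)},\qquad \psi(p,q)=\mathbb E\big[(1-e^{-M_{p,q}})^+\big].$$

These are the overshoot constants of sequential analysis (Lorden, 1977). Fix $\mu\in(0,1)$. On $\mathcal D=\{(x,y)\in(0,1)^2:(x-\mu)(y-\mu)<0\}$, let

$$J(x,y)=\frac{|y-\mu|\,\mathrm{kl}(x,\mu)+|x-\mu|\,\mathrm{kl}(y,\mu)}{|y-x|}.$$

**Theorem 3.** *Let $\gamma>1$ and $\beta_n=\ln(n^\gamma/\delta)$. For i.i.d. Bernoulli$(\mu)$ samples, as $\delta\to0$,*

$$\mathbb P(\hat\tau<\infty)\sim K_\gamma(\mu)\,\delta\,\ln(1/\delta)^{3/2-\gamma},$$

*where*

$$K_\gamma(\mu)=\iint_{\mathcal D}\sqrt{\frac{v(\mu)|x-\mu||y-\mu|}{2\pi\,v(x)v(y)}}\;\frac{\psi(y,x)\,\psi(y,\mu)}{(y-x)^2}\,J(x,y)^{\gamma-5/2}\,dx\,dy\ \in(0,\infty).$$

*The same holds if the mean depends on $\delta$ and tends to $\mu$.*

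**Corollary 4.** *One has $K_{3/2}(\mu)<0.98$ for every $\mu$. The threshold (2) has the following properties.*

1. *There is an absolute $\delta_0>0$ such that $\mathbb P(\hat\tau<\infty)\le\delta$ for all $\delta\le\delta_0$ and all i.i.d. Bernoulli samples.*
2. *For i.i.d. samples from any other fixed law on $[0,1]$, $\mathbb P(\hat\tau<\infty)=o(\delta)$.*
3. *For fair coin flips and $\delta\in[1/\sqrt2,\,3/4)$, $\mathbb P(\hat\tau<\infty)>\delta$.*

**Corollary 5.** *Let $f\ge1$ be non-decreasing and $\beta_n=\ln(f(n)/\delta)$. There is a constant $C$ such that $\mathbb P(\hat\tau<\infty)\le C\delta$, for all $\delta\in(0,1)$ and all samples with no change, if and only if $\inf_n f(n)/n^{3/2}>0$.*

The exponent $3/2$ is thus forced by early alarms, at times of order $\ln(1/\delta)$. Late alarms only force the exponent $1$, and the series of Theorem 1 describes them exactly. The next result is proved in Appendix C.

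**Theorem 6.** *Let $(\beta_n)$ be non-decreasing with $\beta_n\ge1$, and let the samples be i.i.d. Bernoulli$(\mu)$ with $0<\mu<1$. The probability that $G_n\ge\beta_n$ infinitely often is $0$ if $\sum_n\sqrt{\beta_n}e^{-\beta_n}<\infty$, and $1$ otherwise. In particular, almost surely,*

$$\limsup_{n\to\infty}\frac{G_n-\ln n}{\ln\ln n}=\frac32.$$

### 3.3 Practical considerations

The first threshold of Corollary 2 exceeds (2) by less than $5.3$. For $n=1000$ and $\delta=0.01$ it equals $20.3$, against about $50$ for (1). It requires neither independence nor identical distributions. In particular, GLR-klUCB run with this threshold on $A$ stationary arms restarts with probability at most $A\delta$.

## 4. Non-Asymptotic Analysis

### 4.1 Proof of Corollary 2

For the first threshold, let $n_0$ be the first index in the sum of Theorem 1. The concave function $\ln200+\frac32\ln n-1-n\ln2$ is positive at $n=1$ and $n=11$, so $n_0\ge12$. We compare the sum with an integral, apply Jensen's inequality, and use $\beta_{n_0}<1+n_0\ln2$:

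$$\sum_{n\ge n_0}\frac{\sqrt{\beta_n}}{n^{3/2}}\le\frac{\sqrt{\beta_{n_0}}}{n_0^{3/2}}+2\sqrt{\frac{\beta_{n_0}+3}{n_0}}\le\frac{\sqrt{\ln2+1/12}}{12}+2\sqrt{\ln2+\tfrac13}<2.2 .$$

The claim follows from $90\times2.2<200$.

For the second threshold, $\sqrt{\beta_n}e^{-\beta_n}\le1.1\,e^{-\lambda_n}$, and only indices $n\ge5$ contribute. The bound is therefore at most $\frac{99\,\delta}{50(1+\ln4)}<\delta$. ∎

### 4.2 Proof of Theorem 1

We start with i.i.d. Bernoulli$(\mu)$ samples and a non-decreasing threshold $\beta_n\ge0$.

For $s<n$, the *table* $\mathbf t=(a_1,a_0,c_1,c_0)$ counts the ones and zeros in $X_1,\dots,X_s$ and in $X_{s+1},\dots,X_n$. We identify a table with the event that these counts occur. Given this event, the two segments are independent and uniformly shuffled. Write

$$r=n-s,\qquad k=a_1+c_1,\qquad x=a_1/s,\qquad y=c_1/r,\qquad m=k/n.$$

The table is *upward* if $x<y$ and *downward* if $x>y$. The statistic $Z_{s,n}$ equals $Z=nH(m)-sH(x)-rH(y)$, which makes sense for real counts. Its gradient in $\mathbf t$ is

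$$\nabla Z=\Big(\ln\frac xm,\ \ln\frac{\bar x}{\bar m},\ \ln\frac ym,\ \ln\frac{\bar y}{\bar m}\Big).\tag{3}$$

Let $\sigma(j)=j!\,e^j/j^j$, with $\sigma(0)=1$, and $B(i,j)=\sigma(i+j)/(\sigma(i)\sigma(j))$. The binomial formula gives

$$\mathbb P(\mathbf t)=B(a_1,a_0)B(c_1,c_0)\,e^{-Z-n\,\mathrm{kl}(m,\mu)},\qquad \mathbb P(\mathbf t\mid k)=\frac{B(a_1,a_0)B(c_1,c_0)}{B(k,n-k)}\,e^{-Z},\tag{4}$$

where conditioning on $k$ means conditioning on $X_1+\dots+X_n=k$.

We study the total excess of the statistic over the threshold. Let $Y_n=\max_{i\le n}(G_i-\beta_i)^+$ and $\Delta_n=Y_n-Y_{n-1}$. Let $\hat s_n$ be the smallest maximizer of $s\mapsto Z_{s,n}$. Then

$$\mathbb E[Y_\infty]=\sum_{n\ge2}\mathbb E[\Delta_n]=\sum_{\mathbf t}\mathbb P(\mathbf t)\,d(\mathbf t),\qquad d(\mathbf t)=\mathbb E\big[\Delta_n\mathbf 1(\hat s_n=s)\mid\mathbf t\big].\tag{5}$$

The two following lemmas are proved in Appendix A. They use the non-decreasing function $\omega(h)=\frac{h}{1-e^{-h}}\mathbf 1(h>0)$.

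**Lemma 7.** *For an upward table,*

$$d(\mathbf t)\le\frac{s}{n-1}\,|y-x|\,q(\mathbf t)\,\omega(Z-\beta_n),\qquad q(\mathbf t)=\min\Big\{\bar xy,\ \frac{Z+2}{\min(s\,v(x),\,r\,v(y))}\Big\}.$$

*The same holds for a downward table, with $x\bar y$ in place of $\bar xy$.*

**Lemma 8.** *For $n\ge2$, every $k$ and every $h_0\ge0$,*

$$\mathbb E\big[\Delta_n\mathbf 1(G_n>\beta_n+h_0)\mid k\big]\le\frac{n\,e^{-\beta_n}}{n-1}\int_{h_0}^\infty\frac{h}{e^h-1}\Big(3.2+11.66\sqrt{\beta_n+h+2}\Big)dh .$$

*In particular, $\mathbb E[\Delta_n\mid k]\le22\,\frac n{n-1}\sqrt{\beta_n+3.5}\;e^{-\beta_n}$.*

Now let the samples be arbitrary with no change. Since $\mathrm{kl}$ is jointly convex,

$$F_N=\max_{n\le N}(G_n-\beta_n+1)^+$$

is a convex function of $(X_1,\dots,X_N)$. Moreover $F_N\ge\mathbf 1(\hat\tau\le N)$. Define convex functions backwards by $F_{i-1}(\cdot)=\mu F_i(\cdot,1)+\bar\mu F_i(\cdot,0)$. Convexity in the last variable gives

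$$\mathbb E[F_i(X_1,\dots,X_i)]\le\mathbb E[F_{i-1}(X_1,\dots,X_{i-1})].$$

Hence $\mathbb P(\hat\tau<\infty)$ is at most the quantity (5) for Bernoulli$(\mu)$ samples and the threshold $\beta_n-1$.

Only indices with $\beta_n-1<n\ln2$ contribute to it. If one of them has $\beta_n<5$, the bound of the theorem exceeds $1$. Otherwise they all satisfy $n\ge6$ and $\beta_n+2.5\le1.5\beta_n$. Lemma 8 concludes the proof, since $22\cdot\frac65\cdot e\sqrt{1.5}<90$. ∎

## 5. Asymptotic Analysis

### 5.1 Proof of Theorem 3

Write $\beta_n=b+\gamma\ln n$ with $b=\ln(1/\delta)\to\infty$, and let the mean be $\mu_b\to\mu$. Set $\varepsilon_b=e^{-b}b^{3/2-\gamma}$. We describe a table by the coordinates

$$\Theta_b(\mathbf t)=(x,y,z,h),\qquad z=\sqrt b\,(m-\mu_b),\qquad h=Z-\beta_n .$$

The proof rests on four lemmas, proved in Appendix B. Lemmas 10 and 11 hold for every $\gamma\ge0$.

**Lemma 9.** *One has $\psi(p,q)=\mathbb P(M_{q,p}>0)\,\mathbb P(M_{p,q}\ge0)$ and $0<\psi(p,q)\le\min\{|p-q|,\mathrm{kl}(p,q)\}$.*

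**Lemma 10.** *The measure $\rho_b$ that gives mass $b^{-5/2}$ to each point $\Theta_b(\mathbf t)$ converges vaguely on $\mathcal D\times\mathbb R^2$ to*

$$\lambda=\frac{|x-\mu||y-\mu|}{|y-x|^3J^4}\,dx\,dy\,dz\,dh .$$

**Lemma 11.** *Suppose that $\Theta_b(\mathbf t_b)\to(x,y,z,h)\in\mathcal D\times\mathbb R^2$, with $\ln(y/x)/\ln(\bar y/\bar x)$ irrational. Then*

$$d(\mathbf t_b)\to\psi(y,x)\,\mathbb E\big[\min(h,M_{y,\mu})^+\big].$$

**Lemma 12.** *Let $\gamma>1$ and $\eta>0$. There is a compact subset of $\mathcal D\times\mathbb R^2$ such that, for large $b$, the tables with coordinates outside it contribute at most $\eta\,\varepsilon_b$ to (5).*

Uniformly on compact sets, $n\sim b/J$ and $sr\sim n^2|x-\mu||y-\mu|/(y-x)^2$. By (4) and Stirling's formula,

$$b^{5/2}\,\mathbb P(\mathbf t)\sim\varepsilon_b\,\frac{J^{1+\gamma}\,|y-x|\;e^{-h-z^2/(2Jv(\mu))}}{2\pi\sqrt{|x-\mu||y-\mu|\,v(x)v(y)}} .$$

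We have $0\le d(\mathbf t)\le h^+$, and Lemma 11 applies at $\lambda$-almost every point. Lemma 10 and the extended continuous mapping theorem then give, for every compact box $\mathcal Q\subset\mathcal D\times\mathbb R^2$,

$$\frac1{\varepsilon_b}\sum_{\Theta_b(\mathbf t)\in\mathcal Q}\mathbb P(\mathbf t)d(\mathbf t)\ \to\ \int_{\mathcal Q}\sqrt{\frac{|x-\mu||y-\mu|}{v(x)v(y)}}\,\frac{J^{\gamma-3}\psi(y,x)}{2\pi(y-x)^2}\,e^{-h-\frac{z^2}{2Jv(\mu)}}\,\mathbb E\big[\min(h,M_{y,\mu})^+\big].\tag{6}$$

Over the whole line, the integral in $z$ is $\sqrt{2\pi Jv(\mu)}$ and the integral in $h$ is $\psi(y,\mu)$. With Lemma 12, this shows that $K_\gamma(\mu)$ is finite and that $\mathbb E[Y_\infty]\sim K_\gamma(\mu)\varepsilon_b$. It is positive by Lemma 9.

Let $p(\ell)$ be the false alarm probability for the threshold $\ell+\gamma\ln n$ and the mean $\mu_b$. Then $\mathbb E[Y_\infty]=\int_b^\infty p(\ell)\,d\ell$. Since $p$ is non-increasing,

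$$\frac1\eta\int_b^{b+\eta}p\ \le\ p(b)\ \le\ \frac1\eta\int_{b-\eta}^bp .$$

Divided by $K_\gamma(\mu)\varepsilon_b$, the outer terms tend to $(1-e^{-\eta})/\eta$ and $(e^\eta-1)/\eta$. Letting $\eta\to0$ proves the theorem. ∎

### 5.2 Proof of Corollary 4

**Bound on the constant.** We fold $\mathcal D$ onto $\{x<\mu<y\}$ and write $u=\mu-x$ and $w=y-\mu$. Bounding $\psi(x,y)$ and $\psi(y,x)$ by $u+w$ gives

$$K_{3/2}(\mu)\le\sqrt{\frac{v(\mu)}{2\pi}}\int_0^\mu\!\!\int_\mu^1\frac{F\;dy\,dx}{\sqrt{uw\,v(x)v(y)}},\qquad F=\frac{\psi(x,\mu)+\psi(y,\mu)}{\mathrm{kl}(x,\mu)/u+\mathrm{kl}(y,\mu)/w}.$$

The bound $\psi\le\mathrm{kl}$ gives $F\le\max(u,w)$. The bound $\psi(p,q)\le|p-q|$ and Pinsker's inequality give $F\le1/2$. Together they imply

$$F\le u+w-2uw.$$

Indeed, suppose that $u\le w$, so that $u\le1/2$. If $w\le1/2$, the right side is $w+u(1-2w)\ge w$. Otherwise it is $\frac12+2(w-\frac12)(\frac12-u)\ge\frac12$.

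Substitute $x=\mu\sin^2\phi$ and $\bar y=\bar\mu\sin^2\chi$. Let $\mathsf K,\mathsf E$ be the complete elliptic integrals with parameter $\mu$, and $\mathsf K',\mathsf E'$ those with parameter $\bar\mu$. Since $u+w=\bar x+y-1$, Legendre's relation gives

$$\int_0^\mu\!\!\int_\mu^1\frac{(u+w)\,dy\,dx}{\sqrt{uw\,v(x)v(y)}}=4(\mathsf{EK}'+\mathsf E'\mathsf K-\mathsf{KK}')=2\pi .$$

Using $(1-t)^{-1/2}\ge1+t/2$, we also have

$$\int_0^\mu\sqrt{\frac u{v(x)}}\,dx=2\mu\int_0^{\pi/2}\frac{\cos^2\phi\,d\phi}{\sqrt{1-\mu\sin^2\phi}}\ge\frac{\pi\mu}2\Big(1+\frac\mu8\Big),$$

and likewise for $y$, with $\bar\mu$. The product of these two integrals is at least $9\pi^2v(\mu)/32$. Therefore

$$K_{3/2}(\mu)\le\sqrt{2\pi v(\mu)}\Big(1-\frac{9\pi}{32}v(\mu)\Big).$$

The right side increases with $v(\mu)\in[0,1/4]$, and its maximum is $\sqrt{\pi/2}\,(1-9\pi/128)<0.98$.

**Statement 1.** If it failed, there would be counterexamples with $b\to\infty$ and $\mu_b\to\mu$. Theorem 3 excludes $\mu\in(0,1)$.

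If $\mu\in\{0,1\}$, we bound the false alarm probability by (5) for the threshold $\beta_n-1$ and apply Lemma 8. For large $b$, the times $n>Rb$ contribute $O(\delta/\sqrt R)$. A time $n\le Rb$ contributes only if $n\ge b-1$ and $H(m)\ge1/(2R)$. By the inequalities of Markov and Jensen, the latter has probability at most $2RH(\mu_b)\to0$. Since $R$ is arbitrary, the false alarm probability is $o(\delta)$, a contradiction.

**Statement 2.** Let the law $\nu$ have mean $\mu$ and Cramér rate function $\Lambda^*$. Since $\nu$ gives mass to $(0,1)$, its moment generating function is strictly below that of Bernoulli$(\mu)$ away from $0$. Also $\nu(\{1\})<\mu$, $\nu(\{0\})<\bar\mu$ and $\mathrm{Var}(\nu)<v(\mu)$.

The lower semicontinuous ratio $\Lambda^*(p)/\mathrm{kl}(p,\mu)$ thus exceeds $1$ on $[0,1]\setminus\{\mu\}$, and so does its lower limit at $\mu$. By compactness it is at least $\theta^3$ for some $\theta>1$.

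Fix $s$, and let $U_i$ be the maximum of $r\,\mathrm{kl}(\hat\mu_{s+1:s+r},\mu)$ over $\theta^i\le r<\theta^{i+1}$. The maximal Chernoff inequality

$$\mathbb P\big(\exists r\ge R:\Lambda^*(\hat\mu_{1:r})\ge t\big)\le2e^{-Rt}$$

gives $\mathbb P(U_i\ge t)\le2e^{-\theta^2t}$. The same tail bound holds for $U=s\,\mathrm{kl}(\hat\mu_{1:s},\mu)$, which is independent of $U_i$. So $\mathbb E[e^{\theta(U+U_i)}]\le C$, with $C$ depending only on $\theta$. As $Z_{s,s+r}\le U+U_i$ in this range of $r$, Markov's inequality yields

$$\mathbb P(\hat\tau<\infty)\le C\delta^\theta\sum_{s\ge1}\sum_{i\ge0}(s+\theta^i)^{-3/2}=O(\delta^\theta).$$

**Statement 3.** Here $e^{\beta_n}\le\sqrt2\,n^{3/2}$. If $X_1\ne X_2$, then $e^{G_2}=4$ and the test stops. If the sequence starts with $j\ge2$ equal symbols followed by two opposite ones, then at $n=j+2$,

$$e^{G_n}\ge\tfrac{n^2}4(1+2/j)^j\ge n^2\ge e^{\beta_n}.$$

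These disjoint events have total probability $\frac12+\frac14$. ∎

### 5.3 Proof of Corollary 5

Sufficiency follows from Corollary 2. For necessity, take fair coin flips and assume $C\ge1$. Since $f$ is non-decreasing, the hypothesis gives $\mathbb P(\max_{n\le N}G_n\ge\ell)\le Cf(N)e^{-\ell}$ for all $\ell$. Integrating over $\ell\ge b=N/2$,

$$\mathbb E\Big[\big(\max_{n\le N}G_n-b\big)^+\Big]\le Cf(N)e^{-b}.$$

Apply (6) with $\gamma=0$ to a box on which $h>0$ and $J>1/2$. Such a box exists because $J\to\ln2$ as $(x,y)\to(0,1)$. For large $N$ its tables have $n\le N$. The left side is then at least a constant times $N^{3/2}e^{-b}$. ∎

## 6. Conclusion

We determined the false alarm behavior of the Bernoulli GLR detector. The threshold used in practice is valid for every i.i.d. bounded law once $\delta$ is small. It is valid for all $\delta$ up to a universal factor, and no threshold of its form can grow more slowly.

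Two quantitative points remain open. The value $\delta_0$ of Corollary 4 is not explicit, and we have not shown that one value serves all non-Bernoulli laws. The best constant in place of $200$ in Corollary 2 exceeds $1$, but we expect it to be far below $200$.

## Appendix A. Elements of the Non-Asymptotic Analysis

Throughout this appendix, $V_1=s\,v(x)=a_1\bar x$ and $V_2=r\,v(y)=c_0y$.

### A.1 Proof of Lemma 7

Exchanging zeros and ones reduces the claim to upward tables.

**First step: the last observation.** Let $D=Z_{s,n}-Z_{s,n-1}$. The threshold is non-decreasing, so on $\{\hat s_n=s\}$,

$$\Delta_n\le\min(Z-\beta_n,D)^+\le\omega(Z-\beta_n)\,(1-e^{-D})^+ .$$

If $X_n=0$, then $D\le0$ by (3). If $X_n=1$, then $D$ is the average of $\ln(y'/m')$ over the real tables obtained by decreasing $c_1$ by an amount in $(0,1)$. These tables have $n'\ge n-1$ and $y'\le y$, so

$$1-\frac{m'}{y'}=\frac s{n'}\Big(1-\frac x{y'}\Big)\le\frac s{n-1}\cdot\frac{y-x}y .$$

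The same bound follows for $1-e^{-D}$. It remains to prove that $\mathbb P(\hat s_n=s,X_n=1\mid\mathbf t)\le y\,q(\mathbf t)$.

**Second step: the location of the maximum.** If $\hat s_n=s$, then $s$ also maximizes

$$s'\mapsto\prod_{i\le s'}f_x(X_i)\prod_{s'<i\le n}f_y(X_i).$$

Indeed, this product is at most the maximal likelihood with a change at $s'$, with equality at $s'=s$. In particular $X_s=0$ and $X_{s+1}=1$. Together with $X_n=1$, this has probability at most $\bar xy^2$. This gives the first term of $q$, and settles the cases $x=0$ and $y=1$.

Otherwise let $\kappa=\ln(\bar x/\bar y)/\ln(y/x)$. Maximality implies two independent events:

- $\mathcal R$: in every initial part of the second segment, the number of ones is at least $\kappa$ times the number of zeros.
- $\mathcal L$: in every final part of the first segment, the number of zeros is at least $1/\kappa$ times the number of ones.

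Swapping the last symbol with a uniformly chosen $1$ of the second segment produces the conditional law given $X_n=1$. This swap cannot turn $\mathcal R$ from false to true. Hence the probability we seek is at most $y\,\mathbb P(\mathcal L)\mathbb P(\mathcal R)$.

**Third step: a ballot inequality.** Note that $c_1\ge\kappa c_0$, because $\mathrm{kl}(y,x)\ge0$. Shuffle $c_1+1$ steps $+1$ and $c_0$ steps $-\kappa$, and call the result good if all its partial sums are at least $1$.

Among the cyclic shifts of a sequence, the steps between two consecutive good starting points add up to at least $1$. So at most $c_1+1-\kappa c_0$ of the $r+1$ shifts are good. On the other hand, the probability of being good is $\frac{c_1+1}{r+1}\mathbb P(\mathcal R)$. Thus

$$\mathbb P(\mathcal R)\le1-\frac{\kappa c_0}{c_1+1},\qquad\text{and likewise}\qquad\mathbb P(\mathcal L)\le1-\frac{a_1}{\kappa(a_0+1)} .$$

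By the inequality of arithmetic and geometric means,

$$\sqrt{\mathbb P(\mathcal L)\mathbb P(\mathcal R)}\le1-\sqrt{\frac{x\bar m}{\bar xm}\cdot\frac{m\bar y}{\bar my}\cdot\frac{a_0}{a_0+1}\cdot\frac{c_1}{c_1+1}} .\tag{7}$$

**Fourth step: comparison with $Z$.** Write $m\bar y/(\bar my)=e^{-T}$, and let $p_t$ have log-odds $\ln(y/\bar y)-t$. Then

$$y-p_t=y\bar p_t(1-e^{-t})\ge2v(y)\,e^{-t/2}(1-e^{-t/2}),$$

and so

$$\mathrm{kl}(y,m)=\int_0^T(y-p_t)\,dt\ge2v(y)(1-e^{-T/2})^2 .$$

The symmetric inequality holds for $\mathrm{kl}(x,m)$.

Set $\alpha=\frac1{2V_1}+\frac1{2V_2}$. In (7) we use $1-\prod_i z_i\le\sum_i(1-z_i)$ for $z_i\in[0,1]$. With $a_0\ge V_1$, $c_1\ge V_2$ and the Cauchy–Schwarz inequality, this gives

$$\sqrt{\mathbb P(\mathcal L)\mathbb P(\mathcal R)}\le\sqrt{\frac{s\,\mathrm{kl}(x,m)}{2V_1}}+\sqrt{\frac{r\,\mathrm{kl}(y,m)}{2V_2}}+\frac1{2a_0}+\frac1{2c_1}\le\sqrt{Z\alpha}+\alpha .$$

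If $(Z+2)\alpha\le1$, the square of the right side is at most $\alpha(Z+1+Z\alpha+\alpha)\le(Z+2)\alpha$. So in all cases $\mathbb P(\mathcal L)\mathbb P(\mathcal R)\le(Z+2)\alpha\le(Z+2)/\min(V_1,V_2)$. ∎

### A.2 Proof of Lemma 8

We may assume $0<k<n$. Exchanging the two segments pairs downward tables with upward ones, and preserves $\mathbb P(\mathbf t\mid k)$, $q$ and $Z$. By Lemma 7, the expectation is at most

$$\frac n{n-1}\sum_{\mathbf t\text{ upward},\ Z>\beta_n+h_0}\mathbb P(\mathbf t\mid k)\,q(\mathbf t)\,(y-x)\,\omega(Z-\beta_n).\tag{8}$$

**First step: the weight of a table.** The sequence $\sigma(j)$ increases, and $\sigma(j)/\sqrt j$ decreases to $\sqrt{2\pi}$. Also $B(k,n-k)\ge(8nv(m))^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1). Hence (4) gives

$$\mathbb P(\mathbf t\mid k)\le e^{-Z}\frac{\sqrt{8nv(m)}}{\sqrt{\bar xy}\;\sigma(a_1)\sigma(c_0)} .\tag{9}$$

By Pinsker's inequality,

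$$nv(m)=V_1+V_2+s(x-m)^2+r(y-m)^2\le V_1+V_2+Z/2.$$

Suppose that $V_2\le V_1$. Then

$$\sqrt{8nv(m)}\le4\sqrt{a_1\bar x}+2\sqrt Z\le1.6\sqrt{\bar x}\,\sigma(a_1)+2\sqrt Z.$$

Moreover $q\le y^{1/4}\big(\frac{Z+2}{c_0y}\big)^{3/4}$, so $\sqrt y\,q\le\min\{1,(\frac{Z+2}{c_0})^{3/4}\}$. The case $V_1\le V_2$ is symmetric. In both cases,

$$\mathbb P(\mathbf t\mid k)\,q(\mathbf t)\le e^{-Z}\Big[\frac{g_{c_0}(Z)}y+\frac{g_{a_1}(Z)}{\bar x}+\frac{2\sqrt Z}{\sigma(a_1)\sigma(c_0)}\Big],\tag{10}$$

where $g_j(\ell)=\frac{1.6}{\sigma(j)}\min\{1,(\frac{\ell+2}j)^{3/4}\}$. Comparison with an integral gives

$$\sum_{j\ge0}g_j(\ell)\le1.6\Big(1+\frac{6\sqrt{\ell+2}}{\sqrt{2\pi}}\Big)\le1.6+3.83\sqrt{\ell+2}.$$

**Second step: summing over tables.** For fixed $n$ and $k$, the upward tables correspond to the pairs $(a_1,c_0)$ with $a_1/k+c_0/(n-k)<1$. By (3), $Z$ decreases in $a_1$ at rate $\ln(y/x)$ and in $c_0$ at rate $\ln(\bar x/\bar y)$. Both rates grow when $a_1$ or $c_0$ decreases. Attach to each table the intervals

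$$I=[Z,\,Z+\ln(y/x)),\qquad I'=[Z,\,Z+\ln(\bar x/\bar y)).$$

Tables with the same $c_0$ have disjoint intervals $I$. Tables with the same $a_1$ have disjoint intervals $I'$. Furthermore,

$$\int_Ie^{-\ell}d\ell=e^{-Z}\frac{y-x}y,\qquad\int_{I'}e^{-\ell}d\ell=e^{-Z}\frac{y-x}{\bar x}.$$

We use $I$ for the first term of (10) and $I'$ for the second. For the third, we use $I$ when $c_0\le a_1$ and $I'$ otherwise. All the remaining factors are non-decreasing in $Z$, so the sum in (8) is at most

$$\int_{\beta_n+h_0}^\infty e^{-\ell}\,\omega(\ell-\beta_n)\Big[2\sum_jg_j(\ell)+2\sqrt\ell\,\big(S(\ell)+S'(\ell)\big)\Big]d\ell .$$

Here $S(\ell)$ is the sum of $1/(\sigma(a_1)\sigma(c_0))$ over the tables with $c_0\le a_1$ and $\ell\in I$. The sum $S'(\ell)$ is over those with $a_1<c_0$ and $\ell\in I'$.

Among the tables counted in $S(\ell)$, let $(a^*,c^*)$ have the largest $c_0$. A table with $c_0\le c^*$ and $a_1<a^*$ has $Z\ge Z(a^*-1,c^*)>\ell$, so it is not counted. All counted tables thus have $a_1\ge a^*\ge c^*$, and

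$$S(\ell)\le\frac1{\sigma(c^*)}\sum_{j\le c^*}\frac1{\sigma(j)}\le1 .$$

The last inequality is an equality for $c^*=0$. For $c^*\ge1$ it follows from $\frac1{\sqrt{2\pi}}+\frac1\pi<1$. In the same way $S'(\ell)\le1$, and the first claim follows.

The function $h/(e^h-1)$ has integral $\pi^2/6$, and after normalization its mean is below $1.5$. Jensen's inequality and $\frac{\pi^2}6\big(11.66+3.2/\sqrt{3.5}\big)<22$ give the second claim. ∎

## Appendix B. Elements of the Asymptotic Analysis

### B.1 Proof of Lemma 9

Let $P_s$ be the law of $n$ independent symbols, the first $s$ with mean $q$ and the others with mean $p$. Let

$$\Sigma_n=\sum_{\xi\in\{0,1\}^n}\max_{0\le s\le n}P_s(\xi).$$

Splitting this sum according to the smallest maximizer shows that $\Sigma_n/n\to\mathbb P(M_{q,p}>0)\mathbb P(M_{p,q}\ge0)$. Writing instead $\max_sP_s=P_n+\sum_{s<n}(P_s-\max_{s'>s}P_{s'})^+$ shows that $\Sigma_n/n\to\psi(p,q)$.

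Let $L$ be the first step of the walk defining $M=M_{p,q}$. Then $M=L+\min(0,M')$, where $M'$ has the law of $M$. In particular $\psi\le\mathbb E(1-e^{-L})^+=|p-q|$.

Ville's inequality gives $\mathbb P(M\le-t)\le e^{-t}$, so $M$ is integrable. Taking expectations yields $\mathbb E[M^+]=\mathbb E[L]=\mathrm{kl}(p,q)$. Hence $0<\psi\le\mathrm{kl}(p,q)$. ∎

### B.2 Proof of Lemma 10

Consider real tables with $n\ge1$. Then $Z=nJ_m$, where $J_m$ is $J$ with $m$ in place of $\mu$. For large $b$, the map $\Theta_b$ is invertible over any compact set: $z$ determines $m$, and $nJ_m-\gamma\ln n=b+h$ determines $n$. The volume element is

$$d\mathbf t=sr\;ds\,dr\,dx\,dy=\frac{s\,r\,n}{|y-x|\,\sqrt b\,(J_m-\gamma/n)}\,dx\,dy\,dz\,dh .$$

So the image of $b^{-5/2}$ times Lebesgue measure converges to $\lambda$.

Let $g(x,y)\in\mathbb R^4$ be the vector (3) with $m=\mu$. For $\xi\in\mathbb R^4$, let $T_\xi$ be the map that adds $\langle g(x,y),\xi\rangle$ to $h$. Locally uniformly,

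$$\Theta_b(\mathbf t+\xi)=T_\xi\Theta_b(\mathbf t)+o(1).$$

Tiling $\mathbb R^4$ by unit cubes shows that the measures $\rho_b$ are locally bounded, and that any vague limit $\rho$ satisfies

$$\int_{[0,1]^4}T_\xi\rho\;d\xi=\lambda.\tag{11}$$

Shifting the lattice shows that $T_\xi\rho=\rho$ for $\xi\in\mathbb Z^4$.

By (11), $\rho$ gives no mass to the Lebesgue-null set where $\ln(x/\mu)/\ln(y/\mu)$ is rational. Outside this set, the conditional measure of $h$ given $(x,y,z)$ is invariant under a dense subgroup of $\mathbb R$. It is therefore a multiple of Lebesgue measure. So $T_\xi\rho=\rho$ for all $\xi$, and (11) gives $\rho=\lambda$. ∎

### B.3 Proof of Lemma 11

The case $h\le0$ follows from $d\le h^+$. For $h>0$, we condition on $\mathbf t_b$. The variable $\Delta_n\mathbf 1(\hat s_n=s)$ depends only on the pairs $(s',n')$ with $n'\le n$ and $Z_{s',n'}>\beta_{n'}$. We call these pairs *active*, and measure their distance to $(s,n)$ by $t=|s'-s|+n-n'$.

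**Distant pairs.** Let $s_0=\lim s/n$. Let $\theta$ equal $x$ on $[0,s_0]$ and $y$ on $(s_0,1]$. By Hoeffding's inequality for sampling without replacement, the rescaled partial sums converge uniformly in probability to the integral of $\theta$.

Since $Z$ is continuous and homogeneous, $Z_{s',n'}/n$ is uniformly close to a continuous function $\zeta(s'/n,n'/n)$. Replacing the pooled mean by $\mu$ and using the convexity of $\mathrm{kl}$,

$$\zeta(\alpha,\nu)\le\int_0^\nu\mathrm{kl}(\theta(u),\mu)\,du\le J .$$

Equality throughout forces $\nu=1$ and $\alpha=s_0$. Also $\beta_{n'}\ge b\sim nJ$. So for each $\epsilon>0$, with probability tending to one, no pair with $t>\epsilon n$ is active.

**Intermediate pairs.** For small $\epsilon$ and $1\le t\le\epsilon n$, Taylor's formula and (3) give

$$Z_{s+i,n-j}-\beta_{n-j}=(Z-\beta_n)-W_i-S_j+O(t^2/n).$$

Here, with the parameters of $\mathbf t_b$:

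- $S_j$ is the sum of $\ln(f_y/f_m)$ over the last $j$ samples.
- For $i>0$, $W_i$ is the sum of $\ln(f_y/f_x)$ over the $i$ samples after $s$.
- For $i\le0$, $W_i$ is the sum of $\ln(f_x/f_y)$ over the $|i|$ samples ending at $s$.

The terms of these sums are bounded, and their means are at least some $\eta>0$. By Hoeffding's inequality, $\mathbb P(W_i+S_j\le\eta t/2)\le2e^{-ct}$ for some $c>0$.

Choose $\epsilon$ so that the remainder is at most $\eta t/4$. There are at most $2t+1$ pairs at distance $t$. The probability that a pair with $t_0\le t\le\epsilon n$ is active thus tends to $0$ as $t_0\to\infty$, uniformly in large $b$.

**Close pairs.** The pairs with $t<t_0$ involve finitely many samples. These converge in law to independent Bernoulli variables, with mean $x$ up to $s$ and mean $y$ afterwards. The irrationality assumption excludes ties $W_i=0$ for $i\ne0$ in the limit.

Let $b\to\infty$ and then $t_0\to\infty$. The event $\hat s_n=s$ becomes $\{W_i>0\text{ for all }i\ne0\}$, which has probability $\psi(y,x)$ by Lemma 9. On this event, $\Delta_n$ becomes $\min(h,\inf_{j\ge1}S_j)^+$. The infimum is independent of $W$ and has the law of $M_{y,\mu}$. Bounded convergence concludes the proof. ∎

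### B.4 Proof of Lemma 12

Only tables with $n\ge b$ and $h>0$ contribute. By Lemma 8, the times $n>Rb$ contribute $O(R^{1-\gamma}\varepsilon_b)$ for large $b$. Fix a large $R$. Each remaining time contributes $O(\varepsilon_b/b)$ conditionally on $k$.

Chebyshev's inequality gives $\mathbb P(|z|>R')\le1/R'^2$. The tables with $h>R'$ are controlled by the first bound of Lemma 8. Fix $R'$ so large that both contributions are small.

For the other tables, bounding $\mathrm{kl}$ by the $\chi^2$ divergence gives

$$\frac1R\le\frac Zn\le\frac{|x-m||y-m|}{v(m)} .$$

So $x$ and $y$ lie on opposite sides of $\mu$, at a distance from it that is bounded below.

It remains to keep $x$ and $y$ away from $0$ and $1$. By symmetry, it is enough to treat the upward tables with $\min(a_1,c_0)\le\epsilon n$.

*Case $c_0\le\epsilon n$ and $a_1\ge\sqrt\epsilon\,n$.* A unit step in $a_1$ changes $Z$ by an amount bounded below. So each value of $c_0$ gives $O(1)$ tables with $0<h\le R'$. By (9) and $d\le R'$, their total contribution at time $n$, given $k$, is

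$$O\Big(e^{-\beta_n}\sqrt n\;\frac{1+\sqrt{\epsilon n}}{\epsilon^{1/4}\sqrt n}\Big)=O(\epsilon^{1/4}\varepsilon_b/b)$$

for large $b$. The case $a_1\le\epsilon n$ and $c_0\ge\sqrt\epsilon\,n$ is symmetric.

*Case $a_1,c_0\le\sqrt\epsilon\,n$.* Here $|Z/n-H(m)|\le2H(\sqrt\epsilon)$, while $Z\sim b$. This confines $n/b$ to an interval around $1/H(\mu)$ whose length tends to $0$ with $\epsilon$. Each such $n$ contributes $O(\varepsilon_b/b)$.

Taking $\epsilon$ small concludes the proof. ∎

## Appendix C. Proof of Theorem 6

**Convergent series.** The terms $u_n=\sqrt{\beta_n}e^{-\beta_n}$ are non-increasing and summable, so $Nu_N\to0$. Theorem 1, applied to the threshold $\beta_{\max(n,N)}$, gives

$$\mathbb P(\exists n\ge N:G_n\ge\beta_n)\le90\Big(Nu_N+\sum_{n>N}u_n\Big)\to0 .$$

**Divergent series.** Let $N$ range over the powers of two, and set $\ell=\ell_N=\max(\beta_{2N}+1,\ln N)$. By Cauchy condensation,

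$$\sum_N\min\big(1,N\sqrt{\ell_N}\,e^{-\ell_N}\big)=\infty.\tag{12}$$

The terms with $\ell_N>2\ln N$ have a finite sum, so we discard these $N$.

Fix $\mu<p_1<p_2<1$. Below, $c$, $C$ and $C'$ are positive constants depending only on $\mu,p_1,p_2$, and $C_1=\ln(1/\mu)$. Let

$$L_p(s,n)=\sum_{s<i\le n}\ln\frac{f_p(X_i)}{f_\mu(X_i)},\qquad L(s,n)=\max_{p_1\le p\le p_2}L_p(s,n),\qquad W_n=\max_{N\le s<n}L(s,n).$$

By Hoeffding's inequality,

$$\mathbb P\big(L(s,s+r)\ge-C_1\big)\le Ce^{-cr}.\tag{13}$$

*First step: a fixed time.* Let $3N/2\le n\le2N$. Read the samples backwards from $n$, and stop at the first $r$ with $L(n-r,n)\ge\ell$. At that point $L\le\ell+C_1$ and $r\ge\ell/C_1$.

Let $\mathbb Q$ be the mixture of the i.i.d. Bernoulli$(p)$ laws, with $p$ uniform on $[p_1,p_2]$. For large $N$, the law of large numbers shows that the reading stops within $N/2$ samples with $\mathbb Q$-probability at least $1/2$. Since $\partial_p^2L_p\le-r$, the likelihood ratio $d\mathbb Q/d\mathbb P$ at stopping is at most

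$$\frac{e^{\ell+C_1}\sqrt{2\pi/r}}{p_2-p_1}.$$

Hence $\mathbb P(W_n\ge\ell)\ge c\sqrt\ell e^{-\ell}$, and

$$\Sigma:=\sum_{N<n\le2N}\mathbb P(W_n\ge\ell)\ge\tfrac c2N\sqrt\ell\,e^{-\ell}.$$

*Second step: a block.* Let $T$ be the first $n>N$ with $W_n\ge\ell$, so that $W_T\le\ell+C_1$. A later time $n$ with $W_n\ge\ell$ satisfies either $L(T,n)\ge-C_1$, or $L(s,n)\ge\ell$ for some $s\ge T$.

By the strong Markov property and (13), the expected number of $n\in[T,2N]$ with $W_n\ge\ell$, given the past at $T$, is at most $C'+\Sigma$. Therefore

$$\mathbb P(T\le2N)\ge\frac\Sigma{C'+\Sigma}.$$

These events are independent for different $N$. By (12) and the Borel–Cantelli lemma, infinitely many of them occur almost surely.

*Third step: the unknown mean.* By (13) and a union bound, almost surely for large $N$, every interval in the block with $L(s,n)\ge\ell$ has length $O(\ln N)$. Also $\hat\mu_{1:n}-\mu=O(n^{-1/3})$ almost surely. For such an interval and its maximizing $p$,

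$$G_n\ge(n-s)\,\mathrm{kl}(\hat\mu_{s+1:n},\hat\mu_{1:n})\ge\sum_{s<i\le n}\ln\frac{f_p(X_i)}{f_{\hat\mu_{1:n}}(X_i)}\ge\ell_N-o(1)\ge\beta_n .$$

Thus $G_n\ge\beta_n$ infinitely often.

The last statement of the theorem follows by taking $\beta_n=\ln n+\kappa\ln\ln n$ for large $n$. The series then converges exactly when $\kappa>3/2$. ∎
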